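# Online Meta-Learning with Task Boundary Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

When task boundaries are hidden, online meta-learning methods usually try to detect them. We show that detection is unnecessary. In the standard model, where a new task starts with a fixed probability at each round, the effect of the boundaries can be cancelled by splicing pieces of the stream together with alternating signs. This gives a polynomial-time reduction from hidden to known boundaries for an arbitrary adaptation rule with a convex meta-objective. Suppose that the best meta models, reset at the true boundaries, lose $F^*$ per task. Over $T$ tasks and $S$ hidden environments, our algorithm loses $F^*+\tilde O(\sqrt{1+F^*})+\tilde O(\sqrt{S/T})$ per task. It needs no separation between tasks and only one observation per round. The term $\sqrt{F^*}$ is unavoidable.

We also determine the statistical value of the boundaries for arbitrary meta-learners. The mean of any bounded function of $N$ segmented tasks can be estimated from $T$ unsegmented tasks with squared error $\tilde O(N^2/T)$, and $\Omega(N^2/T)$ is necessary in the worst case. Up to logarithms, hiding the boundaries therefore at most squares the number of tasks needed, and sometimes does square it.

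## 1 Introduction

An online meta-learner maintains a *meta model*, which stores what the tasks have in common, and adapts a *task model* from it. The usual analyses [1–3] tell the agent where each task begins. Sow, Lin, Liang and Zhang [4] remove this information and declare a task switch whenever the loss crosses a threshold. Their regret bound requires a gap between the loss on the current task and the loss on every other task. It also requires batches of order $\log R/\mathrm{gap}^2$ at each of the $R$ rounds, and a meta update that uses the optimal parameter of each task. They interpret the bound as a trade-off: similar tasks are easier to meta-learn but harder to tell apart.

This leaves two questions. (1) *How can the meta model be trained when the boundaries cannot be detected?* A loss-based detector works once adaptation is good, and adaptation is good once the meta model has been trained. (2) *What do hidden boundaries really cost?* A trade-off in the analysis of one detector need not be a property of the problem.

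We answer both questions in the switching model of [4].

(1) (**Algorithm design**) We estimate the meta-gradient of the *segmented* problem from the *unsegmented* stream, without locating any boundary. The estimator is an alternating sum whose total weight is exponential in the window length, measured in tasks. Our main technical result is that quadratically many windows nevertheless give it constant variance (Theorem 4.6).

(2) (**Online guarantee**) The resulting algorithm competes with the best boundary-aware meta model of each environment (Theorem 4.4). Its extra loss per task is optimal up to the square root of a logarithm (Proposition 4.5). The bound has no term that grows as the tasks become harder to distinguish.

(3) (**The value of boundaries in general**) Whatever can be estimated from $N$ segmented tasks can be estimated from $\tilde O(N^2)$ unsegmented ones, and the exponent 2 is optimal (Theorem 4.7 and Corollary 4.8). Under a standard cryptographic assumption, no efficient reduction covers all meta-learners (Proposition 4.9).

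**Related Work: Online meta-learning.** Meta-gradient methods with known boundaries are analyzed in [1–3]. Caccia et al. [5] and Harrison et al. [6] study hidden boundaries empirically. The latter use the same switching model and also compare with an oracle that knows the segmentation. The closest guarantee is that of [4].

**Online learning.** Our restart rule adapts the loss-dependent sharing of Herbster and Warmuth [7] and the use of restarted learners as experts [8]. These methods handle a *given* meta model. Running them on a cover of all meta models takes time exponential in the dimension. Particular kinds of shared structure can already be learned without boundaries: a common center for convex losses [9], and recurring hypotheses or means [10, 11]. Tracking without a detectability assumption is studied in [12]. To our knowledge, no earlier efficient guarantee covers a general adaptation rule.

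**Inverting noise.** Identity (3) below is the classical inversion of a renewal equation. Algebraically, it is the relation between moments and Boolean cumulants [13]. Related ideas include decompounding [14], signed corrections for label noise and circuit noise [15, 16], and variance estimation without locating change points [17]. Our contributions are its use for whole tasks, the variance bound, and the resulting upper and lower bounds.

## 2 Background and Problem Formulation

**Background.** A task is a distribution $P$ on a data space $\mathcal Z$. A model $\phi$ has loss $\ell(\phi,z)\in[0,1]$ on an observation $z$, which may be a single example or a support and query pair. A *word* is a finite sequence $w=(z_1,\dots,z_k)$, with length $|w|=k$.

An *adaptation rule* $U$ maps a meta model $\theta\in\Theta$ and a possibly empty word to a task model. The rule is arbitrary, and it is available as a black box. Starting from $\theta$ and adapting along $w$ costs
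$$\mathcal L(\theta;w)=\sum_{j=1}^{|w|}\ell\big(U(\theta;z_1,\dots,z_{j-1}),z_j\big).$$
A boundary-aware method trains $\theta$ on a *meta loss* $h(\theta;w)$, using a *meta-gradient* $g(\theta;w)$. Typically $h$ is $\mathcal L$ or an upper bound on it, and $g$ is a subgradient of $h$.

**Online meta-learning in non-stationary environments.** At round $r=1,\dots,R$, the agent chooses $\phi_r$, observes a fresh draw $z_r$ from the current task, and pays $\ell(\phi_r,z_r)$.

*Unknown task boundaries.* A task starts at round 1. At each later round, independently, the current task continues with probability $p$ and a new one starts with probability $q=1-p$. The agent does not see these events. The mean task length is $K=1/q$. With $q_1=1$ and $q_r=q$ for $r>1$, the expected number of tasks is $T=\sum_{r\le R}q_r$.

*Non-stationary task distributions.* A task that starts at round $r$ is drawn from $\mathbb P_r$, independently of the past. The sequence $\mathbb P_1,\dots,\mathbb P_R$ is fixed in advance and unknown. It is constant on each of at most $S$ intervals, called *environments*. Any fixed mixture of in-distribution and out-of-distribution tasks counts as one environment.

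*Performance measure.* An *episode* is the word formed by all the data of one task. Its law given the task, and its law when the task starts at round $r$, are
$$Q_P=\sum_{k\ge1}qp^{k-1}P^{\otimes k},\qquad Q_r=\int Q_P\,d\mathbb P_r(P).$$
Let $F(\theta,P)=\mathbb E_{Q_P}h(\theta;w)$ and $F_r(\theta)=\mathbb E_{Q_r}h(\theta;w)$. We compare
$$\mathrm L_{\rm avg}=\frac1T\,\mathbb E\sum_{r=1}^R\ell(\phi_r,z_r)\qquad\text{with}\qquad F^*=\frac1T\sum_{r=1}^Rq_r\min_{\theta\in\Theta}F_r(\theta).\tag{1}$$
For $h=\mathcal L$, the benchmark $F^*$ is the loss per task of an oracle that resets to the best meta model of the current environment at every true boundary. Subtracting the loss of task-wise comparators from both quantities gives task-averaged regrets.

All maps are assumed measurable, and $c,C$ denote positive absolute constants.

## 3 Proposed Algorithm under Distribution Shifts

Treating windows of the stream as episodes can fail badly. Let each task repeat one uniformly random sign, and let $\ell(\phi,z)=(\phi-z)^2/4$. Let $U$ predict $0$ at first and $\theta z_1$ afterwards, with $\theta\in[0,1]$. The true objective is $\frac14+\frac14(K-1)(1-\theta)^2$, whose minimum is $\frac14$. On windows with the same length distribution as episodes, the objective becomes
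$$\tfrac14+\tfrac14\sum_{i\ge1}p^i(\theta^2-2\theta p^i+1).$$
Its minimizer $p/(1+p)$ has true loss at least $K/16$. We now remove this bias in general.

**Cancellation of task boundaries.** Consider a single environment $\mathbb P$, with episode law $Q$. Let $\nu_k=\int P^{\otimes k}d\mathbb P(P)$, and let $\mu_k$ be the law of $k$ consecutive observations of the stream. Conditioning on the first boundary gives
$$\mu_k=p^{k-1}\nu_k+\sum_{j=1}^{k-1}qp^{j-1}\,\nu_j\otimes\mu_{k-j}.\tag{2}$$

Fix a window length $m$ and put $\lambda=qm$. For signed measures $\xi,\zeta$ on words, let $\xi*\zeta$ be the image of $\xi\otimes\zeta$ under concatenation, with words longer than $m$ discarded. This product is associative, and its unit $\mathbf 1$ is the point mass at the empty word. The total variation norm satisfies $\|\xi*\zeta\|\le\|\xi\|\|\zeta\|$.

Let $Q_\le$ be the restriction of $Q$ to lengths at most $m$, and let $A=q\sum_{k=1}^m\mu_k$. Multiplying (2) by $q$ and summing over $k$ gives $A=Q_\le+Q_\le*A$. Equivalently, $(\mathbf 1-Q_\le)*(\mathbf 1+A)=\mathbf 1$. Since $A^{*(m+1)}=0$, we obtain
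$$\mathbf 1-Q_\le=\sum_{j\ge0}(-A)^{*j},\qquad\text{that is,}\qquad Q_\le=A-A*A+A*A*A-\cdots.\tag{3}$$
The right side involves only the unsegmented stream. Its $j$-th term joins $j$ independent pieces, and these artificial boundaries cancel the real ones.

*The estimator.* Draw $n'\sim\mathrm{Poisson}(n)$ and take windows $x_1,\dots,x_{n'}\in\mathcal Z^m$. For a window $x$, let $A_x=q\sum_{k=1}^m\delta_{x_{1:k}}$, where $x_{1:k}$ is its prefix of length $k$. For a nonempty list $I=(i_1,\dots,i_j)$ of distinct indices, define
$$B_I=(-1)^{j-1}n^{-j}A_{x_{i_1}}*\cdots*A_{x_{i_j}},\qquad \widehat Q_N=\sum_{I_1,\dots,I_N}B_{I_1}\otimes\cdots\otimes B_{I_N}.\tag{4}$$
The sum is over pairwise disjoint lists. All terms use the same pool of windows, which is what makes their fluctuations cancel. The online algorithm needs only $N=1$.

**Update of meta and online parameters.**

*Meta model.* We evaluate $\int g(\theta;w)\,d\widehat Q_1(w)$ by sampling. Put
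$$W_j=n^{-j}\,n'(n'-1)\cdots(n'-j+1)\,q^j\binom mj,\qquad W=\sum_{j\ge1}W_j\le e^{\lambda n'/n}.$$
One sample is obtained as follows.

1. Draw $j$ with probability $W_j/W$.
2. Draw a uniform list of $j$ distinct windows and a uniform subset $\{c_1<\dots<c_j\}$ of $\{1,\dots,m\}$.
3. Concatenate the prefixes of lengths $c_1,c_2-c_1,\dots,c_j-c_{j-1}$ into a word $w$.
4. Return $(-1)^{j-1}Wg(\theta;w)$.

The *spliced gradient* $\hat g$ is the average of $\lceil W^2\rceil$ independent samples, with $\hat g=0$ if $n'=0$. Given the windows, its mean is $\int g\,d\widehat Q_1$, and its variance is at most $\sup_{|w|\le m}\|g(\theta;w)\|^2$.

*Task model.* A *run* opened at round $s$ keeps the meta model $\theta_s$ in force at that round. At round $r\ge s$ it proposes $U(\theta_s;z_s,\dots,z_{r-1})$, whose loss we denote by $\ell_{s,r}$. The agent keeps weights on the runs, and it opens a new run each time it accumulates one unit of loss.

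**Algorithm 1** (one copy of SPLICE, with parameters $\tilde q,\beta,\eta$).

Set $m=\lceil\ln(\tilde qR+2)/\tilde q\rceil$, $\lambda=\tilde qm$, $n=\lceil16\lambda^2\rceil$ and $\alpha=\eta^2/4$. Choose any $\theta\in\Theta$, and open a run at round 1 with weight $v(1)=1$. For $r=1,\dots,R$:

1. Follow run $s$ with probability $v(s)$. Observe $z_r$. Set $\hat\ell_r=\sum_sv(s)\ell_{s,r}$ and $\Lambda_r=\sum_{i\le r}\hat\ell_i$.
2. Multiply each $v(s)$ by $e^{-\eta\ell_{s,r}}$, and renormalize.
3. If $6nm$ divides $r$, split the *block* of the last $6nm$ rounds into $3n$ cells. Each cell is a gap of $m$ rounds followed by a window of $m$ rounds. Draw $n'\sim\mathrm{Poisson}(n)$. If $n'\le3n$, compute $\hat g$ from the first $n'$ windows, with $\tilde q$ in place of $q$. Otherwise set $\hat g=0$. Update $\theta\leftarrow\mathrm{Proj}_\Theta(\theta-\beta\hat g)$.
4. If $\lfloor\Lambda_r\rfloor>\lfloor\Lambda_{r-1}\rfloor$, multiply all weights by $1-\alpha$, and open a run at round $r+1$ with weight $\alpha$.

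**No tuning.** SPLICE runs one copy for each $\tilde q\in\{1/R,2/R,\dots,1\}$ and each pair $\beta,\eta\in\{2^{-i}:1\le i\le\lceil2\log_2R\rceil\}$. It chooses among the copies by applying AdaHedge [18] to their losses $\hat\ell_r$. In step 3 we always have $W\le e^{3\lambda}\le e^3(R+2)^3$. Hence SPLICE uses $\mathrm{poly}(R)$ vector operations, projections and calls to $U,\ell,g$.

## 4 Theoretical Results

The online guarantee uses the same kind of assumptions that make meta-gradient descent work with known boundaries.

**Assumption 4.1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most 1. Each $F_r$ is finite, and $\mathbb E_{Q_P}\mathcal L(\theta;w)\le F(\theta,P)$ for every $\theta$ and every task $P$.

**Assumption 4.2.** There is $G\ge1$ such that, for every word $w$, both $\|g(\theta;w)\|$ and the Lipschitz constant of $h(\cdot;w)$ are at most $G(1+q|w|)^2$.

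**Assumption 4.3.** In each environment, $F_r$ has a minimizer $\theta_r^*$ such that
$$F_r(\theta)-F_r(\theta_r^*)\le\langle\mathbb E_{Q_r}g(\theta;w),\theta-\theta_r^*\rangle\qquad\text{for all }\theta\in\Theta.$$

Assumption 4.3 holds when $F_r$ is convex and the mean of $g$ is a subgradient. It concerns only true episodes, in expectation. Neither $\ell$ nor the meta loss on spliced words has to be convex.

For example, consider learning a linear representation, as in [3]. Let $z=(x,y)$ with $\|x\|\le1$. Let $\ell=\min\{1,f(\langle\phi,x\rangle,y)\}$, where $f\ge0$ is convex and 1-Lipschitz in its first argument. Let $U$ be gradient descent on $f$ from zero, with step $\gamma$ and preconditioner $\theta\succeq0$, where $\operatorname{tr}\theta\le\frac12$. The regret bound of gradient descent gives $\mathcal L\le h$ for
$$h(\theta;w)=\min_u\Big\{\sum_jf(\langle u,\theta^{1/2}x_j\rangle,y_j)+\frac{\|u\|^2}{2\gamma}\Big\}+\frac\gamma2\sum_jx_j^\top\theta x_j.$$
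By duality, $h$ is a maximum of affine functions of $\theta$ whose slopes have Frobenius norm at most $\gamma|w|^2$. All three assumptions therefore hold with $G=\max\{1,\gamma K^2\}$, whenever $f(0,\cdot)$ is bounded.

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold and that $T\ge\max\{3,S,\ln R\}$. Without knowing $q$, $S$, $G$ or $F^*$, SPLICE achieves*
$$\mathrm L_{\rm avg}\le F^*+C\sqrt{(2+F^*)\ln(2+F^*)}+CG\ln^4T\,\sqrt{S/T}.$$
*Suppose also that the models form a convex set and that $e^{-\kappa\ell(\cdot,z)}$ is concave for a known $\kappa\in(0,1]$. Then a variant that averages models has middle term $C\kappa^{-1}\ln((2+F^*)/\kappa)$.*

With known boundaries, meta-gradient descent gives $F^*+O(G\sqrt{S/T})$. The last term matches this dimension-free rate up to logarithms. The middle term is the lasting price of hidden boundaries, and it depends only on $F^*$.

In particular, if $F^*=O(1)$, the limiting loss per task is constant, however long or similar the tasks are. Task similarity that lowers $F^*$ also lowers the price, so the trade-off of [4] is absent from this bound. The price cannot be removed.

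**Proposition 4.5.** *For every sufficiently large integer $K$, there is an instance satisfying Assumptions 4.1–4.3, with $h=\mathcal L$, $S=1$ and $K/4\le F^*\le K/2$, on which every agent has*
$$\liminf_{R\to\infty}\mathrm L_{\rm avg}\ge F^*+c\sqrt{F^*}.$$

The key to Theorem 4.4 is the next result. It assumes nothing about the tasks and involves no convexity. Below, $\psi$ is any map from $N$-tuples of words to the unit ball of a separable Hilbert space.

**Theorem 4.6.** *Let the windows in (4) be i.i.d. with law $\mu_m$, independently of $n'$. Then*
$$\mathbb E\int\psi\,d\widehat Q_N=\int\psi\,dQ_\le^{\otimes N},\qquad \mathbb E\Big\|\int\psi\,d\widehat Q_N-\int\psi\,dQ_\le^{\otimes N}\Big\|^2\le\exp\Big(\frac{16N^2\lambda^2}n\Big)-1.$$

Capturing all but a $1/T$ fraction of episodes takes $\lambda\approx\ln T$. A single signed sample then has a weight polynomial in $T$, yet $O(\ln^2T)$ shared windows give constant variance. The reason is that, in each derivative of the estimator, the alternating series sums back to $\mathbf 1-Q_\le$, which has norm at most 2.

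Taking $\psi$ to be the output of an arbitrary boundary-aware method leads to a general comparison.

**Theorem 4.7.** *Let $S=1$ and $T\ge3$, and let $q$ be known.*

*(a) For every $N$ and $\psi$, there is an estimator $\hat\psi$, computed from $z_1,\dots,z_R$, such that for every task distribution*
$$\mathbb E\Big\|\hat\psi-\int\psi\,dQ^{\otimes N}\Big\|^2\le\frac{CN^2\ln^3T}{T}.$$

*(b) Let $q\le\frac12$ and $|\mathcal Z|=5$. For every $N$, there is a $\{0,1\}$-valued $\psi$ for which every estimator has mean squared error at least $c\min\{1,N^2/T\}$ on some task distribution.*

With $T\ge N$ segmented episodes, averaging over disjoint groups gives error $O(N/T)$. The constants in both parts are independent of the task length. Part (a) needs $q$, because $q$ cannot be identified when all tasks coincide.

**Corollary 4.8.** *In the setting of Theorem 4.7, suppose that some method estimates a parameter $\vartheta(\mathbb P)\in\mathbb R^d$ within Euclidean distance $\varepsilon$ from $N$ segmented episodes, with probability at least $2/3$, for every $\mathbb P$ in a class. Then $\vartheta(\mathbb P)$ can be estimated within $9\varepsilon$, with probability at least $0.9$, from an unsegmented stream with $T\ge CN^2\ln^3(2N)$. For every $q\le\frac12$ and all large $N$, there is such a class for which $T\ge cN^2$ is necessary.*

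This general reduction need not be efficient. The following simple observation shows that an efficient reduction needs some restriction on the meta-learner. The decisional *learning parity with noise* (LPN) assumption at rate $\epsilon$ concerns samples $(a,\langle s,a\rangle\oplus e)$. Here the secret $s$ and the vectors $a$ are uniform in $\mathbb F_2^d$, and $e\sim\mathrm{Bernoulli}(\epsilon)$. It states that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage (see [19]).

**Proposition 4.9.** *Assume decisional LPN at rate $q/2$, and let $R=\mathrm{poly}(d)$. There is a family of distributions over binary classification tasks, indexed by $s\in\mathbb F_2^d$, with two properties. With known boundaries, a polynomial-time agent achieves $\mathrm L_{\rm avg}\le1+d/T$. With hidden boundaries, every polynomial-time agent errs on an expected fraction $\frac12-o(1)$ of the rounds, on average over $s$.*

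## 5 Conclusions

Under memoryless switching, hidden task boundaries can be cancelled without being detected. Convex meta-gradient methods keep their rate up to logarithms, and they pay about $\sqrt{F^*}$ per task for restarting. For arbitrary methods, the worst-case cost is a squaring of the number of tasks.

Several limitations remain. Our upper and lower bounds differ by $\sqrt{\ln F^*}$ in the online setting and by $\ln^3T$ in Theorem 4.7. The proofs use memoryless switching, which is part of the model of [4] but is not needed for its theorem. Finally, SPLICE is polynomial-time but not lightweight: it stores data and many runs, and we have not evaluated it experimentally.

# Supplementary Material

- Appendix A proves the variance bound, Theorem 4.6.
- Appendix B proves the online guarantee, Theorem 4.4.
- Appendix C proves Theorem 4.7 and Corollary 4.8.
- Appendix D proves Propositions 4.5 and 4.9.

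## A Proof of Theorem 4.6

The windows form a Poisson process $\Pi$ with intensity $n\mu_m$. Let $f(\Pi)=\int\psi\,d\widehat Q_N$. Lists with more than $m$ entries contribute zero. Hence $\|f\|$ is bounded by a polynomial in $n'$, and $f$ is square integrable.

We use two facts. First, the $j$-th factorial moment of $n'$ is $n^j$. So for bounded $u$,
$$\mathbb E\sum_{i_1,\dots,i_j\ \rm distinct}u(x_{i_1},\dots,x_{i_j})=n^j\int u\,d\mu_m^{\otimes j}.\tag{5}$$
Second, let $D_yf(\Pi)=f(\Pi+\delta_y)-f(\Pi)$. Every square-integrable function of $\Pi$ satisfies [20, Theorem 1.1]
$$\mathbb E\|f-\mathbb Ef\|^2=\sum_{s\ge1}\frac{n^s}{s!}\int\big\|\mathbb E\,D_{y_1}\cdots D_{y_s}f(\Pi)\big\|^2\,d\mu_m^{\otimes s}(y).\tag{6}$$
The cited statement is scalar. Summing over an orthonormal basis gives (6).

**Mean.** By (5), taking expectations in (4) replaces each sum over a factor $n^{-1}A_{x_i}$ by $A$. Each of the $N$ tensor slots becomes $\sum_{j\ge1}(-1)^{j-1}A^{*j}$, which equals $Q_\le$ by (3).

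**Variance.** Add points $y_1,\dots,y_s$ to $\Pi$. By inclusion–exclusion, $D_{y_1}\cdots D_{y_s}f$ consists of exactly those terms of (4) that use every added point. Group these terms by the assignment of the added points to slots, and by their order within each slot. Then take the expectation over the original points using (5). Within each group, the result factors over the slots.

A slot with no added point contributes $Q_\le$, which has norm at most 1.

Now suppose that a slot receives the added points $u_1,\dots,u_t$, in this order, with $t\ge1$. Let $e_0,\dots,e_t\ge0$ count the original points before, between and after them. The sign of the term is $(-1)^{t-1+e_0+\dots+e_t}$. Summing over each $e_i$ with (3), we find that the slot contributes
$$(-1)^{t-1}n^{-t}\;X*A_{u_1}*X*\cdots*A_{u_t}*X,\qquad X=\mathbf 1-Q_\le.\tag{7}$$

Expand each $A_{u_i}$ into prefixes. Only the $\binom mt$ tuples of positive lengths with sum at most $m$ survive. Since $\|X\|\le2$, the norm of (7) is at most $n^{-t}\binom mtq^t2^{t+1}$. Summing over the $t!$ orders gives at most
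$$n^{-t}\lambda^t2^{t+1}\le(4\lambda/n)^t.$$

There are $N^s$ assignments, so $\|\mathbb ED_{y_1}\cdots D_{y_s}f\|\le(4N\lambda/n)^s$. Substituting in (6) gives
$$\mathbb E\|f-\mathbb Ef\|^2\le\sum_{s\ge1}\frac1{s!}\Big(\frac{16N^2\lambda^2}n\Big)^s=e^{16N^2\lambda^2/n}-1.\qquad\blacksquare$$

The next lemma lets us apply the theorem to a single stream.

**Lemma A.1.** *Suppose that a block lies in one environment. Conditionally on everything before the block, its $3n$ windows can be coupled with i.i.d. draws from $\mu_m$, with failure probability at most $3np^m$. Also, $\Pr(n'>3n)\le e^{-n}$.*

*Proof.* A gap contains no task start with probability at most $p^m$. Condition on the task starts in the gaps, and suppose that every gap has one. Then each window begins with a task of law $\mathbb P$, and it shares no task with another window or with the past. The windows are therefore i.i.d. with law $\mu_m$. Finally, $\Pr(n'>3n)\le e^{-3n}\mathbb Ee^{n'}=e^{(e-4)n}\le e^{-n}$. ∎

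## B Proof of Theorem 4.4

Since $\mathrm L_{\rm avg}\le R/T$, we may assume that $F^*<R$ and $G<R$. An episode satisfies $\mathbb E(1+q|w|)^2\le5$. Hence $F(\cdot,P)$ and $F_r$ are $5G$-Lipschitz. They are also nonnegative, by Assumption 4.1. Steps 1–4 concern a single copy of Algorithm 1.

**Step 1: restarting.** Fix an interval $[b,e]\subseteq[1,R]$. Let $\tau\in[b,\infty]$ be the first round from $b$ on at which a run opens. We claim that
$$\sum_{r=b}^e\hat\ell_r\le(1+2\eta)\sum_{r=\tau}^e\ell_{\tau,r}+c_\eta,\qquad c_\eta=2+\frac2\eta\ln\frac5{\eta^2},\tag{8}$$
where the sum on the right is empty if $\tau>e$.

By the rule for opening runs, the rounds of $[b,e]$ before $\tau$ contribute less than 2. Suppose that $\tau\le e$. Write $\hat L=\sum_{r=\tau}^e\hat\ell_r$ and $L_\tau=\sum_{r=\tau}^e\ell_{\tau,r}$.

Run $\tau$ starts with weight at least $\alpha$. By convexity, the normalizing constant at round $r$ is at most
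$$1-(1-e^{-\eta})\hat\ell_r\le e^{-(\eta-\eta^2/2)\hat\ell_r}.$$
During $[\tau,e]$, the weights are multiplied by $1-\alpha\ge e^{-2\alpha}$ at most $\hat L+1$ times. The final weight of the run is at most 1, so
$$0\ge\ln\alpha-\eta L_\tau+(\eta-\eta^2/2)\hat L-2\alpha(\hat L+1).\tag{9}$$
With $\alpha=\eta^2/4$ and $\eta\le\frac12$, this gives $\eta(1-\eta)\hat L\le\eta L_\tau+\ln(5/\eta^2)$. Inequality (8) follows.

**Step 2: from runs to the meta-objective.** Apply (8) to each true task. Let the last task continue beyond round $R$, which can only increase the loss of its run.

Condition on the agent's coins, the observations before round $s$, and the tasks and task starts up to and including round $s$. This information determines $\theta_s$. It also determines whether $s$ is the first round of the current task at which a run opens. By memorylessness, the data of the current task $P$ from round $s$ on have conditional law $Q_P$.

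Thus, if a task starts at $b$ and its first run opens at $\tau$, the conditional expected loss of that run on the task is at most
$$F(\theta_\tau,P)\le F(\theta_b,P)+5G\|\theta_\tau-\theta_b\|.$$
The intervals $[b,\tau]$ of different tasks are disjoint. Moreover, the event that a task starts at $b$, and the task drawn there, are independent of $\theta_b$. Let $\theta^{(i)}$ be the meta model during block $i$. Summing over tasks gives
$$\mathbb E\Lambda_R\le(1+2\eta)\big(TF^*+\mathcal E+5G\mathcal V\big)+Tc_\eta,\tag{10}$$
where
$$\mathcal E=\sum_rq_r\,\mathbb E\big[F_r(\theta_r)-F_r(\theta_r^*)\big],\qquad\mathcal V=\sum_i\mathbb E\|\theta^{(i+1)}-\theta^{(i)}\|.$$

**Step 3: the spliced gradient.** Take $\tilde q=\lfloor qR\rfloor/R$. Since $T-1\le qR\le T$ and $T\ge3$, we have
$$\tilde q\le q\le2\tilde q,\qquad T/3\le\tilde qR\le T,\qquad\ln T\le\lambda\le1+\ln(T+2),\qquad p^m\le1/T.$$
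On words of length at most $m$, we have $\|g\|\le\bar G:=G(1+2\lambda)^2$.

There are $J=\lfloor R/(6nm)\rfloor\le T$ complete blocks. Call a block *regular* if it is complete and lies in one environment. At most $S$ blocks are not regular.

Fix a regular block with episode law $Q$, and condition on its past. Define an ideal spliced gradient $g^\circ$ by making two changes. Remove the cap on $n'$, and use i.i.d. windows from the stream with switching probability $\tilde q$.

Changing $q$ to $\tilde q$ changes the law of a window by at most $m/R$ in total variation distance. By Lemma A.1, we can therefore couple $\hat g$ and $g^\circ$ so that they differ with probability at most
$$\delta=3np^m+3nm/R+e^{-n}.$$
Since $R/m\le T$ and $n\ge\lambda$, we have $J\delta\le\frac12+\frac12+1=2$.

Apply Theorem 4.6 with $\tilde q$, $N=1$ and $n\ge16\lambda^2$. Adding the squared mean, the variance from the windows and the sampling variance gives
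$$\mathbb E\|g^\circ\|^2\le\bar G^2+(e-1)\bar G^2+\bar G^2\le4\bar G^2.$$

The mean of $g^\circ$ is the integral of $g$ against the truncated episode law with rate $\tilde q$. That measure differs from $Q_\le$ by at most $2m/R\le6\lambda/T$ in norm. By memorylessness, episodes longer than $m$ contribute at most $5G(1+qm)^2p^m\le5\bar G/T$ to $\mathbb E_Qg$. Hence
$$\|\mathbb Eg^\circ-\mathbb E_Qg\|\le b_0:=\bar G(6\lambda+5)/T.$$

**Step 4: meta-gradient descent.** On a regular block $i$, write $F$ and $\theta^*$ for the objective and minimizer of its environment. Projection is nonexpansive, and a failed coupling adds at most $\operatorname{diam}(\Theta)^2\le1$ to a squared distance. Assumption 4.3 therefore gives
$$\mathbb E\|\theta^{(i+1)}-\theta^*\|^2\le\mathbb E\|\theta^{(i)}-\theta^*\|^2-2\beta\,\mathbb E\big[F(\theta^{(i)})-F(\theta^*)\big]+2\beta b_0+4\beta^2\bar G^2+\delta.$$
The regular blocks of each environment are consecutive, so this inequality telescopes within each environment.

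The sum of $q_r$ over any block is at most $M=1+6nmq=O(\lambda^3)$, and $JM\le2T$. On blocks that are not regular, we use $F_r(\theta)-F_r(\theta_r^*)\le5G$. We obtain
$$\mathcal E\le M\Big(\frac{S+2}{2\beta}+2\beta\bar G^2J+Jb_0\Big)+5GSM,\qquad\mathcal V\le2\beta\bar GJ+2+S.$$

Choose grid values $\beta$ and $\eta$ within a factor 2 of
$$\frac1G\sqrt{\frac ST}\qquad\text{and}\qquad\sqrt{\frac{\ln(2+F^*)}{2+F^*}},$$
respectively. These values exist because $F^*,G<R$. Since $S\le T$, we get $\mathcal E+5G\mathcal V\le CG\lambda^4\sqrt{ST}$. By (10), this copy satisfies
$$Y:=\mathbb E\Lambda_R/T\le F^*+C\sqrt{(2+F^*)\ln(2+F^*)}+CG\ln^4T\sqrt{S/T}.$$

**Step 5: combining the copies.** Consider $H$ experts with losses in $[0,1]$, the best of which has total loss $L^*$. AdaHedge has total loss at most $L^*+C(\sqrt{L^*\ln H}+\ln H+1)$ [18]. Here $\ln H=O(\ln R)=O(T)$. By Jensen's inequality, $\mathrm L_{\rm avg}\le Y+C\sqrt Y+C$. This proves the first claim after enlarging $C$.

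**Exp-concave losses.** Play the weighted average of the runs, and let $\hat\ell_r$ be its loss. Update the weights with $e^{-\kappa\ell_{s,r}}$, and set $\alpha=\kappa\eta/2$. The normalizing constant is now at most $e^{-\kappa\hat\ell_r}$. The argument for (9) gives
$$\kappa(1-\eta)\hat L\le\kappa L_\tau+\ln\frac4{\kappa\eta}.$$
So (8) holds with $c_\eta=2+\frac2\kappa\ln\frac4{\kappa\eta}$. Repeat Steps 2–4 with $\eta$ within a factor 2 of $1/(2+F^*)$. Finally, average the copies by exponential weights with rate $\kappa$. This adds at most $\kappa^{-1}\ln H$ to the total loss, which is $O(1/\kappa)$ per task. ∎

## C Proofs of Theorem 4.7 and Corollary 4.8

### C.1 Upper bound

Set $m=\lceil2\ln T/q\rceil$ and $n=\lfloor R/(6m)\rfloor$. Then $2\ln T\le\lambda\le3\ln T$ and $p^m\le T^{-2}$.

If $T\le CN^2\ln^3T$, output zero. Otherwise, for large enough $C$, we have $n\ge T/(18\lambda)\ge16N^2\lambda^2$. Treat the first $6nm$ rounds as one block. If $n'\le3n$, output the projection of $\int\psi\,d\widehat Q_N$ onto the unit ball. If $n'>3n$, output zero.

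There are three sources of error.

- For i.i.d. windows without the cap, Theorem 4.6 bounds the variance by $32N^2\lambda^2/n\le576N^2\lambda^3/T$.
- Truncating the episodes creates a bias of at most $Np^m\le N/T^2$.
- By Lemma A.1, the coupling or the cap fails with probability at most $3np^m+e^{-n}\le2/T$. The squared error is then at most 4.

Projection does not increase the error, so part (a) follows. ∎

### C.2 Lower bound

**Construction.** Let $\mathcal Z=\{0,1,2,3,4\}$. Every task emits a nonzero letter with probability $q/8$. Under $P_a$, for $a=1,\dots,4$, this letter is uniform on $\{1,2,3,4\}\setminus\{a\}$. Under $P_\star$, it is uniform on all four letters.

Let $\mathbb P^0$ be uniform on $P_1,\dots,P_4$, and let $\mathbb P^\epsilon=(1-\epsilon)\mathbb P^0+\epsilon\delta_{P_\star}$. The episode law of $\mathbb P^\epsilon$ is $V_\epsilon=(1-\epsilon)V_0+\epsilon V_1$. In this subsection, $*$ denotes concatenation without truncation.

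Put $\rho=1-p(1-q/8)\in[q,2q]$. Under $V_1$, the number $j$ of nonzero letters satisfies, for $k\ge1$,
$$\Pr(j\ge k)=\frac q{8\rho}\Big(\frac{pq}{8\rho}\Big)^{k-1}\in[32^{-k},8^{-k}].\tag{11}$$
Given $j$, the probability of a word is proportional to $(1-\rho)^{|w|}$. So the distances between consecutive nonzero letters are independent geometric variables with parameter $\rho$.

Let $E$ be the set of words containing all four nonzero letters. Then $V_0(E)=0$, whereas $V_1(E)\ge c_0:=32^{-4}\,4!/4^4$. A single segmented episode in $E$ thus rules out $\mathbb P^0$. We show that hidden boundaries can imitate this event.

**Step 1: explaining one episode by several.** Suppose that $w$ has its nonzero letters at positions $t_1<\dots<t_j$. Put $i=i(w)=\max\{0,\lfloor(j-1)/2\rfloor\}$. For each $l=1,\dots,i$, make one cut between $t_{2l-1}$ and $t_{2l+1}$. There are $d_l=t_{2l+1}-t_{2l-1}$ choices for this cut.

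Each resulting piece $v$ has at most three nonzero letters, so $V_0(v)\ge V_1(v)/4$. The product of $V_1$ over the pieces is $(q/p)^iV_1(w)$. Hence
$$V_0^{*(i+1)}(w)\ge4^{-i-1}\,V_1(w)\prod_{l=1}^i(qd_l).$$
Under $V_1$ and given $j$, the $d_l$ are independent, and
$$\mathbb E\frac1{d_l}=\sum_{k\ge2}\frac{k-1}k\,\rho^2(1-\rho)^{k-2}\le\rho\le2q.$$
Let $V_{1,i}$ be the restriction of $V_1$ to the words with $i(w)=i$. Its mass is at most $8^{-2i}$, by (11). With the convention $0/0=0$, it follows that
$$\sum_w\frac{V_{1,i}(w)^2}{V_0^{*(i+1)}(w)}\le4^{i+1}\,2^i\,8^{-2i}=4\cdot8^{-i}.\tag{12}$$

**Step 2: revealing half of the boundaries.** Reveal each boundary independently with probability $\frac12$. The stream then splits into i.i.d. words with law
$$\bar V_\epsilon=\sum_{k\ge1}2^{-k}V_\epsilon^{*k}.$$
The second derivative of this measure in $\epsilon$ has norm at most $4\sum_kk(k-1)2^{-k}=16$. Therefore
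$$\bar V_\epsilon=\bar V_0+\epsilon(D_1-D_0)+\Delta,\qquad\|\Delta\|\le8\epsilon^2,$$
where $D_u=\sum_{a,b\ge0}2^{-a-b-1}\,V_0^{*a}*V_u*V_0^{*b}$ for $u\in\{0,1\}$.

The measure $\bar V_0$ is positive on every nonempty word. Define the norm $\|\xi\|_\star^2=\sum_w\xi(w)^2/\bar V_0(w)$. By Cauchy–Schwarz, concatenating both measures in (12) with the same probability measure cannot increase the left side. Since $\bar V_0\ge2^{-k}V_0^{*k}$ for every $k\ge1$, we get
$$\|V_0^{*a}*V_{1,i}*V_0^{*b}\|_\star^2\le2^{a+b+3}\,4^{-i},\qquad\|V_0^{*(a+b+1)}\|_\star^2\le2^{a+b+1}.$$
The triangle inequality, summed over $a$, $b$ and $i$, gives $\|D_1-D_0\|_\star\le C$.

For $x>0$ and $x+y+z\ge0$, we have
$$(\sqrt{x+y+z}-\sqrt x)^2\le\min\{|y+z|,(y+z)^2/x\}\le4y^2/x+2|z|.$$
Applying this to each word bounds the squared Hellinger distance:
$$\sum_w\Big(\sqrt{\bar V_\epsilon(w)}-\sqrt{\bar V_0(w)}\Big)^2\le C\epsilon^2.\tag{13}$$

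**Step 3: conclusion.** By Markov's inequality, the first $\lceil10T\rceil$ of these words cover all $R$ rounds with probability at least $0.9$, under either law. Squared Hellinger distance is subadditive over products, and its square root bounds total variation distance. By (13), the two laws of $(z_1,\dots,z_R)$ are therefore at total variation distance at most
$$\tfrac15+C\epsilon\sqrt T\le\tfrac12\qquad\text{whenever }\epsilon\le c/\sqrt T.\tag{14}$$

Let $\psi$ indicate that at least one of its $N$ arguments lies in $E$. Its mean is 0 under $\mathbb P^0$. Under $\mathbb P^\epsilon$, its mean is at least $1-(1-c_0\epsilon)^N\ge\frac12\min\{1,c_0N\epsilon\}$.

Take $\epsilon=c/\sqrt T$. By (14), under one of the two laws, any estimator errs by at least half the difference of the means with probability at least $\frac14$. This proves part (b). ∎

### C.3 Proof of Corollary 4.8

Let $\hat\vartheta$ be the output of the given method, and let $k(x,y)=\exp(-\|x-y\|^2/(16\varepsilon^2))$. Define $\psi=k(\hat\vartheta,\cdot)$, averaged over any internal randomness of the method. It lies in the unit ball of the reproducing kernel Hilbert space of $k$. Its mean is the function $u(y)=\mathbb Ek(\hat\vartheta,y)$, which satisfies
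$$u(\vartheta)\ge\tfrac23e^{-1/16}>0.62,\qquad u(y)\le\tfrac13+e^{-4}<0.36\quad\text{if }\|y-\vartheta\|\ge9\varepsilon.$$

By Theorem 4.7(a) and Markov's inequality, $\|\hat\psi-u\|\le0.1$ with probability at least $0.9$. The Hilbert norm dominates the supremum norm. On this event, any point at which $\hat\psi$ is within $0.05$ of its supremum lies within $9\varepsilon$ of $\vartheta$.

For the converse, use the class $\{\mathbb P^0,\mathbb P^\epsilon\}$ with $\epsilon=2/(c_0N)$. Give its members the parameter values 0 and 1, and take accuracy $\varepsilon=1/20$. Checking for an episode in $E$ succeeds from $N$ segmented episodes with probability at least $1-e^{-2}>2/3$. If $T\le cN^2$, then (14) limits the worst-case success probability of any method using the stream to $3/4$. ∎

## D Proofs of Propositions 4.5 and 4.9

### D.1 Proof of Proposition 4.5

Let $a=K^{-1/2}$. A task is a uniform sign $\xi$, and its observations $z\in\{\pm1\}$ have mean $a\xi$. Let $\ell(\phi,z)=(1-\phi z)/2$ for $\phi\in[-1,1]$. Let $\Theta$ be a single point, let $g=0$, and let $U$ output the sign of the sum of its input. The expected loss of $U$ per round lies in $[(1-a)/2,1/2]$, so $K/4\le F^*\le K/2$.

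Fix $r\ge4K+2$, and put $\Sigma_j=z_{r-1}+\dots+z_{r-j}$. Suppose that the current task began at round $r-j$. Given the past observations and the boundaries, the mean of $\xi$ is
$$u_j=\tanh(\gamma\Sigma_j),\qquad\gamma=\operatorname{artanh}a\in[a,2a].$$
The agent's expected excess loss over $U$, reset at the true boundaries, is therefore
$$\frac a2\,\mathbb E\big[|u_j|-\phi_ru_j\big].\tag{15}$$
Here $j$ is random, and the integrand is nonnegative.

Let $\mathcal Y$ be the set of strings $(z_{r-4K},\dots,z_{r-1})$ such that

- $|\Sigma_j|\le3\sqrt K$ for all $j\le4K$;
- $\Sigma_j\ge\sqrt K$ for $K\le j<2K$;
- $\Sigma_j\le-\sqrt K$ for $3K\le j<4K$.

Brownian motion stays in any open tube around a continuous path from zero with positive probability. By Donsker's theorem, $|\mathcal Y|\ge c\,2^{4K}$ for large $K$.

Condition on the agent's coins and on everything before round $r-4K$. Fix $y\in\mathcal Y$ and $j<4K$. Consider the event that the string is $y$ and that the only task start in $[r-4K,r]$ is at $r-j$. Since $1+a\xi z=\sqrt{1-a^2}\,e^{\gamma\xi z}$, this event has probability at least
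$$qp^{4K}\,2^{-4K}(1-a^2)^{2K}e^{-12}\ge cq\,2^{-4K}.$$

Given $y$, the prediction $\phi_r$ does not depend on $j$. Pair each $j\in[K,2K)$ with $j+2K$. Then $u_j\ge\tanh1$ and $u_{j+2K}\le-\tanh1$, so the two integrands in (15) sum to at least $2\tanh1$. Summing over the $K$ pairs and over $y\in\mathcal Y$ shows that (15) is at least $ca$.

With true resets, $U$ has total expected loss at least $TF^*-K$, because only the last episode is truncated. Since $R/T\to K$, we obtain $\liminf\mathrm L_{\rm avg}\ge F^*+caK\ge F^*+c\sqrt{F^*}$. ∎

### D.2 Proof of Proposition 4.9

A task is a uniform bit $b$. It produces pairs $(x,y)$, with $x$ uniform in $\mathbb F_2^d$ and $y=\langle s,x\rangle\oplus b$. Models are efficiently evaluable classifiers, and the loss is the classification error.

With known boundaries, every round that is not the first of its task gives the equation
$$y_r\oplus y_{r-1}=\langle s,x_r\oplus x_{r-1}\rangle.$$
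Gaussian elimination predicts $y_r$ correctly unless $x_r\oplus x_{r-1}$ enlarges the span of the earlier differences of this kind. This happens at most $d$ times. So the expected number of mistakes is at most $T+d$.

For hidden boundaries, take challenge samples $(a_r,c_r)$ and a uniform bit $b_0$. Feed the agent
$$x_r=a_1\oplus\dots\oplus a_r,\qquad y_r=b_0\oplus c_1\oplus\dots\oplus c_r.$$
For LPN samples, the $x_r$ are i.i.d. uniform. Independently of them, the bit $y_r\oplus\langle s,x_r\rangle$ starts uniform and flips with probability $q/2$ at each round. This is exactly the law of the task stream.

For uniform samples, $y_r$ is a uniform bit independent of $x_r$ and of the past, so every agent errs with probability $\frac12$. Checking the agent's prediction at a uniformly random round is therefore a distinguisher, and its advantage equals the agent's advantage over guessing. By the LPN assumption, this advantage is negligible. ∎
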